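# The Price of Static Channel Assignment for Maximum (Concurrent) Multiflow in Bidirectional MC-MR Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—The known constant-factor approximations for maximum (concurrent) multiflow in multi-channel multi-radio (MC-MR) wireless networks let radios change channels in every time slot. We ask how much throughput is lost when each radio must stay on one of the $\lambda$ channels. With one radio per node the loss can be a factor $\lambda$. We show that a second radio changes the answer, for bidirectional unit-rate links under protocol interference and an assignment that may depend on the traffic. In unit-disk networks with a uniform interference radius and at least $\tau$ radios per node, where $2\le\tau\le\lambda$, the loss is $O(\log_\tau\lambda)$, and it is $O(1)$ for gateway traffic. In any $n$-node network with at least two radios per node whose conflict graph has an orientation of inward local independence number $\mu$, the loss is $O((\mu+L)L^5)$, where $L=\ln(n\lambda)$. These bounds are achieved by polynomial-time algorithms, randomized in the last case. For concurrent multiflow, the bound $O(\log_\tau\lambda)$ is tight, and with two radios the linear dependence on $\mu$ is necessary for $\mu\le\lambda$.

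## I. INTRODUCTION

An MC-MR wireless network has a set $V$ of $n$ nodes, a set $A$ of links, and $\lambda\ge2$ channels. Node $v$ has $\tau(v)$ radios. We work in the bidirectional mode of the protocol interference model. A link is an unordered pair of nodes and carries traffic at unit rate in either direction. A *conflict graph* $G$ on $A$ specifies which pairs of links cannot be active together on one channel. Links with a common endpoint always conflict.

As in [17], a *replicated link* is a link together with a radio at each endpoint and a channel. A set of replicated links can be active at once if it uses no radio twice and its members on each channel come from distinct, pairwise conflict-free links. A *link schedule* is a list of such sets with durations, and its *length* is the total duration. It *serves* a function $x$ on $A$ if the replications of each link $a$ are active for total time at least $x(a)$.

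Given unicast requests, **Maximum Multiflow (MMF)** asks for flows of largest total value whose link flow is served by a schedule of length one. In **Maximum Concurrent Multiflow (MCMF)** each request also has a demand, and the largest common multiple of the demands is to be routed. In either problem, $opt$ denotes the optimum.

These definitions let a radio use a different channel in every slot, which requires fast switching and tight coordination. We call a schedule *static* if each radio uses a single channel throughout, and we write $opt_s$ for the optimum over static schedules. The ratio $opt/opt_s$ is the *price of static assignment*. It is at most $\lambda$, because the traffic of all channels can be replayed on one channel. We ask when it is much smaller.

With switching, both problems have $O(\mu)$-approximations, where $\mu$ is the inward local independence number of a given orientation of $G$ [14], [15], [17]. Much less is known for static schedules. Alicherry, Bhatia and Li [1] gave an $O(\lambda/\tau)$-approximation for gateway traffic in networks with uniform radii, where $\tau=\min_v\tau(v)$. Their model also permits unequal link rates. Kyasanur and Vaidya [5] derived capacity scaling laws and also considered radios that cannot switch. Urgaonkar et al. [12] studied uniform traffic among $n$ mutually adjacent nodes. They obtained per-node throughput $\Theta(1/\log^2n)$ with two static radios, and conjectured that a bounded number of static radios cannot give constant per-node throughput. For arbitrary node positions and requests with a bounded number of radios, we know of no earlier guarantee sublinear in $\lambda$.

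We prove the following results.

- **General networks.** If every node has at least two radios, the price is $O((\mu+L)L^5)$, where $L=\ln(n\lambda)$. For MCMF with two radios it can be $\Omega(\min\{\mu,\lambda\})$ in networks of size polynomial in $\lambda$. So the parameter that governs the approximation bounds of [17] also governs the value of channel switching, up to a polylogarithmic factor.
- **Unit-disk networks.** With a uniform interference radius and $2\le\tau\le\lambda$, the price is $O(\log_\tau\lambda)$, which is tight for MCMF. For gateway traffic it is $O(1)$, which removes the factor $\lambda/\tau$ of [1] for unit-rate links.
- **Mutually adjacent nodes.** With uniform traffic, a fixed number $\tau\ge2$ of static radios and at least $\lfloor n/2\rfloor$ channels, the optimal per-node throughput is $\Theta(1/\log n)$. This confirms the conjecture of [12].

Our algorithms compare their static solutions with $opt$, so their ratios also hold against $opt_s$. They start from a fractional solution that assumes switching and reroute its traffic over a much sparser network. In that network each radio belongs to at most one lightly loaded group of radios sharing a channel.

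Section II collects known tools and reduces the task to emulating a link flow. Section III proves a sparsification theorem with two channels per node. Sections IV and V give the algorithms for general and unit-disk networks. Section VI proves the lower bounds, Section VII gives two applications, and Section VIII concludes.

We use the following notation. For a function $f$ and a set $B$, $f(B)=\sum_{b\in B}f(b)$. In any graph, $\delta(v)$ is the set of edges at $v$, and the *cut* $\delta(X)$ is the set of edges with exactly one end in $X$. For an orientation $D$ of $G$, the set $N_D^{in}[a]$ consists of $a$ and its in-neighbors. The *inward local independence number* (ILIN) of $D$ is the largest size of a conflict-free subset of any $N_D^{in}[a]$. A node never uses more than $\lambda$ radios at once, so we assume $\tau(v)\le\lambda$. Polynomial time means polynomial in the input size and $\lambda$.

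## II. PRELIMINARIES

The first lemma is the single-channel case of the greedy scheduling bound in [15]; see also [17, Section II].

**Lemma 2.1:** For any orientation $D$ of $G$, every $f\ge0$ on $A$ has a single-channel schedule of length at most $2\max_a f(N_D^{in}[a])$, computable in polynomial time.

The second is the sparsification theorem of Spielman and Srivastava [10], in the independent-sampling form given by the matrix Chernoff bound [11].

**Lemma 2.2:** In a multigraph on at most $\nu$ nodes with positive conductances $z$, let $\mathrm{res}(e)$ be the effective resistance between the ends of $e$. Keep each edge independently with probability $p_e=\min\{1,Kz(e)\,\mathrm{res}(e)\}$, and give it weight $z(e)/p_e$ if kept. Except with probability $\nu\exp(-K/50)$, every cut retains at least $4/5$ of its weight.

The third is the flow-cut theorem of [2], [6].

**Lemma 2.3:** Suppose that in an undirected graph on at most $\nu$ nodes, the capacity of every cut is at least the demand that it separates. Then all demands can be routed simultaneously within $O(\log\nu)$ times the capacities.

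We also use the standard Chernoff bounds for a sum $X$ of independent $[0,1]$-valued variables. If $\mathbb EX\le M$ and $0<\varepsilon\le1$, then $\Pr[X\ge(1+\varepsilon)M]\le\exp(-\varepsilon^2M/3)$. Moreover, $\Pr[X\le\mathbb EX/2]\le\exp(-\mathbb EX/8)$.

Let $D$ have ILIN at most $\mu$. At any moment a node $v$ takes part in at most $\tau(v)$ transmissions, and each channel carries at most $\mu$ links of $N_D^{in}[a]$. Hence every $x$ served in unit time satisfies
$$x(\delta(v))\le\tau(v)\qquad(v\in V),\tag{1}$$
$$x(N_D^{in}[a])\le\mu\lambda\qquad(a\in A).\tag{2}$$

An *emulation* of $x$ is a static schedule, together with a multiflow served by it that carries $x(uv)$ units between $u$ and $v$ for every link $uv$.

**Lemma 2.4:** Suppose that a multiflow of value (or concurrency) at least $opt$ has link flow $x$. An emulation of $x$ of length $\alpha$ yields a static solution of value (or concurrency) at least $opt/\alpha$.

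*Proof:* Send the traffic that crossed $uv$, in either direction, along the emulating flow between $u$ and $v$. Remove cycles, and divide all flows and durations by $\alpha$. ∎

Both algorithms use a *split network* $H_s$, defined for a positive integer $s\le\tau/2$. Replace each node $v$ by $\lfloor\tau(v)/(2s)\rfloor$ copies, each owning $2s$ of its radios. Replace each link $uv$ by edges between all copies of $u$ and all copies of $v$. Spread $x(uv)/(4s)$ evenly over these edges, and call the resulting function $\xi$. Since $\lfloor t\rfloor\ge t/2$ for $t\ge1$, inequality (1) gives
$$\xi(\delta(v))\le1\quad\text{for every node }v\text{ of }H_s.\tag{3}$$
Traffic passes between copies of one node without any transmission. An emulation of $\xi$, scaled by $4s$, is therefore an emulation of $x$.

## III. SPARSIFICATION WITH TWO CHANNELS PER NODE

In this section $\nu$ exceeds a suitable absolute constant, $L=\ln\nu$, and $H=(U,E)$ is a simple graph with at most $\nu$ nodes. Let $\mathcal B$ be a family of subsets of $E$ with $\lambda|\mathcal B|\le\nu^2$, and let $\mu\ge1$.

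**Theorem 3.1:** Suppose that $\xi\ge0$ satisfies $\xi(\delta(v))\le1$ for all $v\in U$ and $\xi(B)\le\mu\lambda$ for all $B\in\mathcal B$. A randomized polynomial-time algorithm gives each node at most two of the $\lambda$ channels, selects a subgraph, and gives each of its edges a capacity and a channel held by both endpoints. With probability at least $1-1/\nu$:

1. every cut $C$ has capacity at least $\xi(C)$;
2. for every $B\in\mathcal B$ and every channel, the edges of $B$ on that channel have total capacity $O((\mu+L)L^4)$.

On a rooted forest two radios suffice, one for the children and one tuned to the parent, as in the architecture of [9]. A forest cannot approximate all cuts, however, and sampling by Lemma 2.2 leaves each node responsible for $O(L)$ edges. We first reduce this number to one, apart from a subgraph of small maximum degree. We then thin the result until the exceptional edges form small clusters, each of which can share a channel.

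The *constraint sets* are the sets $\delta(v)$, with limit $c(\delta(v))=1$, and the sets $B\in\mathcal B$, with limit $c(B)=\mu\lambda$. A weight function $w\ge0$ is *$\beta$-bounded* if $w(B)\le\beta c(B)$ for every constraint set $B$. It *dominates* $w'$ if $w(C)\ge w'(C)$ for every cut $C$. Put $K=1000L$ and $\kappa=\lceil2K\rceil$.

**Lemma 3.2:** Let $w$ be $\beta$-bounded. Let $\Pi$ be a family of edge-disjoint paths in its support, each with one or two edges, and let $z(\pi)$ be the least weight on $\pi$. In randomized polynomial time one can find $\hat z\ge0$ on $\Pi$, and name one end of each path with $\hat z>0$ as its *owner*, so that with probability at least $1-\nu^{-2}$:

(a) $\hat z(\Pi_X)\ge z(\Pi_X)$ for all $X\subseteq U$, where $\Pi_X$ is the set of paths with exactly one end in $X$;

(b) $\sum_\pi\hat z(\pi)|\pi\cap B|\le1.5\,\beta c(B)$ for every constraint set $B$;

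(c) every node owns at most $\kappa$ paths.

*Proof:* Regard each $\pi$ as an edge of conductance $z(\pi)$ between its ends. Sample as in Lemma 2.2, and set $\hat z(\pi)=\frac54z(\pi)/p_\pi$ for kept paths and $\hat z(\pi)=0$ otherwise. Then (a) fails with probability at most $\nu\exp(-K/50)$.

For (b), fix $B$ and sum $|\pi\cap B|\,z(\pi)/p_\pi$ over the kept paths. By edge-disjointness, the mean of this sum is at most $w(B)\le\beta c(B)$. Similarly, the total conductance at a node $v$ is at most $w(\delta(v))\le\beta$, so $\mathrm{res}(\pi)\ge1/\beta$. Thus each term with $p_\pi<1$ is at most
$$\frac{2}{K\,\mathrm{res}(\pi)}\le\frac{2\beta}K.$$
The other terms are constants and can be cut into pieces of at most this size. The sum therefore exceeds $\frac65\beta c(B)$ with probability at most $\exp(-K/150)$. Multiplying by $5/4$ gives (b).

For (c), take in each component a random spanning tree, with probability proportional to the product of its conductances, and root it. By Kirchhoff's theorem, $\pi$ appears with probability $z(\pi)\,\mathrm{res}(\pi)$. Let $q(\pi,v)$ be the probability that $\pi$ is the parent edge of $v$. Then $\sum_\pi q(\pi,v)\le1$, and the values of $q(\pi,\cdot)$ at the two ends of $\pi$ add up to $z(\pi)\,\mathrm{res}(\pi)$. Nonnegative numbers with these two properties thus exist, and a flow computation finds them.

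Give each kept path independently to its end $v$ with probability $q(\pi,v)/(z(\pi)\,\mathrm{res}(\pi))$. A node owns at most $K$ paths in expectation, and more than $\kappa$ with probability at most $\exp(-K/3)$. There are at most $2\nu^2$ constraint sets, so a union bound finishes the proof. ∎

The next lemma repeatedly slides an edge along a heavier adjacent edge. A related operation occurs in the $j$-tree construction of [8].

**Lemma 3.3:** With probability $1-O(\nu^{-2}\log L)$, one can find in polynomial time an $O(L^{1.81})$-bounded $w$ that dominates $\xi$ and whose support is a disjoint union $F\cup S$. Here $F$ is oriented with out-degree at most one, and $S$ has maximum degree $O(L\log L)$.

*Proof:* Apply Lemma 3.2 to $\xi$, taking the single edges of its support as the paths. The result $w$ dominates $\xi$ and is $1.5$-bounded. Let $F$ be its support, with each edge directed away from its owner, and let $S=\emptyset$. Out-degrees are at most $\kappa$. Now perform $J=\lceil\log_2\kappa\rceil$ rounds of the following kind.

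At each node, pair up its out-edges in $F$, leaving at most one unpaired. Each pair $\pi=\{e,e'\}$, with $w(e)\ge w(e')$, is a two-edge path with $z(\pi)=w(e')$. Apply Lemma 3.2 to these paths. Obtain $w^\circ$ from $w$ by moving the weight of $e'$ onto $e$ in every pair. Obtain $w'$ from $w^\circ$ by adding $\hat z(\pi)$ to both edges of every pair $\pi$.

If $\hat z(\pi)=0$, then $e'$ leaves the support. Otherwise, move the edge of $\pi$ incident with its owner from $F$ to $S$. The next round starts from $w'$.

We check that $w'$ dominates $w$. Let $C=\delta(X)$. If $e'\in C$, then $e\in C$ or $\pi\in\Pi_X$. Also, every path in $\Pi_X$ meets $C$. By (a),
$$w(C)\le w^\circ(C)+z(\Pi_X)\le w^\circ(C)+\hat z(\Pi_X)\le w'(C).$$
Since $w^\circ\le2w$, part (b) shows that $w'$ is $3.5\beta$-bounded whenever $w$ is $\beta$-bounded. The final bound is $1.5\cdot3.5^J=O(L^{1.81})$.

Exactly one edge of each pair stays in $F$. So each round turns out-degree $k$ into $\lceil k/2\rceil$, and the final out-degrees are at most one. A node is the head of at most $\kappa$ edges moved to $S$ in each round, by (c). It is the tail of at most $\kappa$ moved edges in all rounds together. Its degree in $S$ is thus at most $(J+1)\kappa$. ∎

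Fix such $w$, $F$ and $S$. Let $w$ be $\beta$-bounded, let $\Delta$ be the maximum degree of $S$, and put
$$d=\Delta+2,\qquad p=\frac1{20d},\qquad\gamma=\frac{41L}p.$$
Let $T$ be a maximum-weight spanning forest of $F\cup S$, with each tree rooted. Let $R$ contain each edge of $(F\cup S)\setminus T$ independently with probability $p$.

The following lemma counts cuts by their intersections with a spanning tree. This idea is due to Goyal, Rademacher and Vempala [4], and we apply it at every weight threshold.

**Lemma 3.4:** With probability at least $1-2\nu^{-2}$, every cut $C$ satisfies $w(C)\le\gamma\,w(C\cap(T\cup R))$.

*Proof:* For $\theta>0$, let $E_\theta$ be the set of edges of weight at least $\theta$. There are at most $\nu^2$ such sets, and $T\cap E_\theta$ is a spanning forest of $E_\theta$. For a cut $C$, put
$$Y=C\cap E_\theta\cap T,\qquad X=(C\cap E_\theta)\setminus T.$$
A cut meets every cycle in an even number of edges, so $E_\theta$ and $Y$ determine $X$. In particular, $X$ is empty if $Y$ is.

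For each $E_\theta$ there are at most $\nu^j$ choices of $Y$ of size $j\ge1$. If $|X|\ge40jL/p$, then $|X\cap R|\ge p|X|/2$ except with probability $\nu^{-5j}$. These failure probabilities sum to at most $\nu^2\sum_{j\ge1}\nu^{-4j}\le2\nu^{-2}$. When no failure occurs, all $C$ and $\theta$ satisfy
$$|C\cap E_\theta|\le|Y|+\frac{40L}p|Y|+\frac2p|X\cap R|\le\gamma\,|C\cap E_\theta\cap(T\cup R)|.$$
Integrating over $\theta$ proves the lemma. ∎

We now assign channels. The edges of $R$ create *ties* as follows.

- An edge of $R\cap S$ is itself a tie.
- An edge of $R\cap F$ with tail $u$ makes the parent edge of $u$ a tie, unless $u$ is a root.

The *clusters* are the components of the graph formed on $U$ by the ties. Each node draws a channel uniformly and independently. The *home channel* of a cluster, and of all its nodes, is the channel drawn by its first node in a fixed order.

Every node $u$ holds its own home channel. If $u$ is the tail of an edge of $R\cap F$, it also holds the home channel of the head. Otherwise it also holds the home channel of its parent, if it has one.

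For every edge of $T\cup R$, both endpoints now hold the home channel of one of them. This is immediate for edges of $R$. The parent edge of $u$ is a tie if $u$ is the tail of an edge of $R\cap F$, and otherwise $u$ holds its parent's home channel. Give each edge of $T\cup R$ such a channel.

**Lemma 3.5:** With probability at least $1-\nu^{-2}$, for every $B\in\mathcal B$ and every channel $l$, the edges of $B\cap(T\cup R)$ on channel $l$ have total weight at most $\beta(16\mu+4L)$.

*Proof:* We first bound the cluster sizes. Let $M$ consist of $S$ and the edges of $F\cap T$ directed from parent to child. Each node has at most one out-edge and one parent edge, so $M$ has maximum degree at most $d$.

Every tie lies in $M$. Indeed, if the out-edge of $u$ is in $R$, then the parent edge of $u$ is not directed out of $u$. Moreover, distinct edges of $(F\cup S)\setminus T$ would create distinct ties. Hence the edges of $M$ become ties independently, each with probability at most $p$.

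Let $Z_v$ be the cluster of $v$. A graph of maximum degree $d$ has at most $\frac1k\binom{dk}{k-1}\le(3d)^{k-1}$ subtrees with $k$ nodes that contain $v$. So $\Pr[|Z_v|\ge k]\le(3/20)^{k-1}$, and
$$\mathbb E\big[|Z_v|\exp(|Z_v|)\big]\le\sum_{k\ge1}k\exp(k)(3/20)^{k-1}<8.\tag{4}$$

Fix $B$ and $l$, and let $y(v)=w(B\cap\delta(v))/\beta$. Then $y(v)\le1$ and $y(U)\le2\mu\lambda$. Call a node *marked* if it drew $l$, and let $W$ be the union of the clusters of the marked nodes. Every edge on channel $l$ has an endpoint in $W$, so the weight in question is at most $\beta y(W)$.

Condition on the marks, and expose the clusters of the marked nodes one at a time. A marked node $v$ that is already exposed adds nothing. Otherwise its cluster is its component among the unexposed nodes, whose ties are still independent with their original probabilities. This component can be coupled to lie inside an unconditioned copy of $Z_v$. Therefore
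$$\mathbb E[\exp(y(W))\mid\text{marks}]\le\prod_{v\text{ marked}}\mathbb E\exp(y(Z_v)).$$
Average over the marks, and use $\exp(t)-1\le t\exp(t)$ and $y(Z_v)\le|Z_v|$. This gives
$$\ln\mathbb E\exp(y(W))\le\frac1\lambda\sum_v\mathbb E\big[y(Z_v)\exp(|Z_v|)\big]=\frac1\lambda\sum_vy(v)\,\mathbb E\big[|Z_v|\exp(|Z_v|)\big]\le16\mu.$$
The equality follows by grouping both sums by cluster, and the last step is (4). By Markov's inequality, $y(W)>16\mu+4L$ has probability at most $\nu^{-4}$. There are at most $\nu^2$ pairs $(B,l)$. ∎

*Proof of Theorem 3.1:* Use the subgraph $T\cup R$, the capacities $\gamma w$, and the channels above. Property 1 follows from Lemmas 3.3 and 3.4. Property 2 follows from Lemma 3.5, since
$$\gamma\beta=O(L^2\log L)\cdot O(L^{1.81})=O(L^4).$$
The total failure probability is $O(\nu^{-2}\log L)$, which is at most $1/\nu$. ∎

## IV. GENERAL NETWORKS

Suppose that every node has at least two radios, and that we are given an orientation $D$ of $G$ and a bound $\mu$ on its ILIN. Let $\nu=n\lambda$ and $L=\ln\nu$. Table I lists the four phases of the algorithm **SA**.

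| Phase | Action |
|---|---|
| Flow | Maximize the value (or concurrency) by linear programming, subject to (1) and (2). Let $x$ be the link flow. |
| Assignment | Apply Theorem 3.1 to $H_1$ and $\xi$, with $\mathcal B=\{B_a:a\in A\}$, where $B_a$ consists of the copies of the links in $N_D^{in}[a]$. |
| Rerouting | Route the demands $\xi$ in the selected subgraph with minimum congestion. |
| Scheduling | Schedule each channel by Lemma 2.1, run the channels in parallel, and apply Lemma 2.4. |

TABLE I. Outline of the algorithm **SA**.

**Theorem 4.1:** Under these assumptions, **SA** runs in randomized polynomial time. With probability at least $1-1/\nu$, it returns a static solution of MMF or MCMF within a factor $O((\mu+L)L^5)$ of $opt$.

*Proof:* Conditions (1) and (2) are necessary, so the Flow Phase attains at least $opt$. If $\nu$ is below the constant of Section III, we skip the two middle phases and serve $x$ on one channel in time $2\mu\lambda=O(\mu)$. Otherwise Theorem 3.1 applies, by (2), (3) and $\lambda|A|\le\nu^2$. Tune the two radios of each node of $H_1$ to its channels.

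By property 1 and Lemma 2.3, the rerouted flow is within $O(L)$ times the capacities. Let $f_l(a)$ be its total on those copies of $a$ that have channel $l$. By property 2,
$$f_l(N_D^{in}[a])=O((\mu+L)L^5)\quad\text{for all }a\text{ and }l.$$
Lemma 2.1 gives a schedule of $f_l$ with length of the same order. The copies of $a$ take turns during the time given to $a$, using their radios tuned to $l$. Different channels use different radios, so the $\lambda$ schedules can run simultaneously. Scaled by four, this is an emulation of $x$, and Lemma 2.4 completes the proof. ∎

## V. UNIT-DISK NETWORKS

In a *unit-disk network*, the nodes lie in the plane and $A$ consists of all pairs at distance at most one. There is a uniform interference radius $r\ge1$: two links conflict exactly when an endpoint of one is within distance $r$ of an endpoint of the other. The constants in this section do not depend on $r$.

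**Theorem 5.1:** In a unit-disk network with $2\le\tau\le\lambda$, a static solution of MMF or MCMF within a factor $O(\log_\tau\lambda)$ of $opt$ can be computed in deterministic polynomial time.

By *gateway traffic* we mean that there is one set of gateway nodes, and every request may deliver its flow to any of them.

**Theorem 5.2:** For gateway traffic, the factor in Theorem 5.1 can be replaced by $O(1)$.

Partition the plane into square *cells* of side $1/\sqrt2$. Any two nodes in a cell are linked, and each cell has links to at most 24 others. Group the cells into *zones* of $\lfloor r\rfloor\times\lfloor r\rfloor$ cells. The links with an endpoint in a given zone pairwise conflict, so every $x$ served in unit time satisfies
$$\sum_{v\in Z}x(\delta(v))\le2\lambda\quad\text{for every zone }Z.\tag{5}$$
Let $x$ be the link flow of an optimal solution of the linear program with constraints (1) and (5). Put
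$$s=\lfloor\tau/2\rfloor,\qquad b=2s,\qquad h=\lceil\log_b\lambda\rceil=O(\log_\tau\lambda).$$
From now on, nodes are those of $H_s$, placed at their original positions. We will emulate $\xi$ in time $O(h/s)$.

A *bus* is a set of radios that will share a channel. A *hop* on a bus is a transmission between two of its radios over a link. The *load* of a bus is the total flow of its hops.

**Lemma 5.3:** Suppose that the buses are disjoint, that each has diameter $O(1)$ and load at most $\beta$, and that the buses meeting any disk of radius $r$ have total load at most $\beta\lambda$. Then a static schedule of length $O(\beta)$ serves all hops.

*Proof:* Call two buses adjacent if they contain nodes within distance $r$ of each other. The $r$-neighborhood of a bus is covered by $O(1)$ disks of radius $r$, so the buses adjacent to it have total load at most $c\beta\lambda$ for a constant $c$.

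Process the buses in any order. Give each a channel on which its earlier adjacent buses have total load at most $c\beta$. Run its hops one after another, at the earliest times in $[0,(c+1)\beta]$ that those buses leave free. ∎

Divide the radios of each node into two *kits* of $s$ radios. A *trunk* is a group of $s$ buses. Attaching a kit to a trunk puts one of its radios on each bus, and a hop on a trunk is split evenly among its buses. The construction has three phases.

**Bridge Phase.** For a cell $Q$, let $\ell(Q)=\sum_{v\in Q}\xi(\delta(v))$. By (3), $Q$ has at least $\ell(Q)$ nodes, and by (5), $\ell(Q)\le\lambda/(2s)$. Call $Q$ *heavy* if $\ell(Q)\ge100$ and *light* otherwise. For distinct cells, let $\xi(Q,Q')$ be the total of $\xi$ between them. A pair with $\xi(Q,Q')>0$ is *heavy* if $\xi(Q,Q')\ge100$ and *light* otherwise. Both cells of a heavy pair are heavy.

For each light pair, choose one edge between its cells as a *light bridge*. Then process the heavy pairs in nondecreasing order of $\xi(Q,Q')$. For each, choose $\lfloor\xi(Q,Q')/100\rfloor$ edges between its cells as *heavy bridges*, each sharing no endpoint with any other bridge.

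This is always possible. While a pair of value $X\ge100$ is processed, every pair has at most $X/100$ bridges so far. So at most $48X/100$ nodes of the two cells are endpoints of bridges. By (3), these nodes do not cover all edges between the two cells.

Divide the demand of each edge $uv$ between two cells evenly among their bridges. The share of bridge $u'v'$ travels from $u$ to $u'$, crosses the bridge, and travels from $v'$ to $v$. Each light bridge carries less than 100 units, and each heavy bridge less than 200.

What remains are *local demands* between nodes of one cell $Q$, of total at most $\ell(Q)$. Let $\omega(v)$ be $\xi(\delta(v))$ plus the flow on the bridges at $v$. The local demands with an end at $v$ total at most $\omega(v)$, and
$$\omega(v)=O(1),\qquad\omega(Q)\le2\ell(Q).\tag{6}$$
Each heavy bridge gets its own trunk, to which its endpoints attach their second kits.

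**Backbone Phase.** The *backbone nodes* are the nodes of light cells and the endpoints of light bridges. Tile the plane by regular hexagons of side 3, properly colored by $\mathbb Z_3$. Distinct tiles of one color are at distance at least 3. Create one trunk per tile.

A backbone node in a tile of color $i$ attaches its first kit to the trunk of that tile. It attaches its second kit to the trunk of the tile of color $i+1$ within distance one of it, if there is such a tile. There cannot be two.

Any two backbone nodes within distance one now share a trunk. Indeed, if their tiles differ, then the tiles have colors $i$ and $i+1$ for some $i$, and the node in the first tile has joined the trunk of the second. So the light bridges and the local demands of light cells are each served in one hop.

A heavy cell has at most 24 backbone nodes. If it has any, choose as its *porter* a node of the cell that is not an endpoint of a bridge. Attach the porter's second kit to a trunk of one of the cell's backbone nodes. Every backbone node of the cell then reaches the porter in at most two hops. In this way, move all ends of local demands from the backbone nodes to the porter, and transfer their $\omega$-values as well. This preserves (6).

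Each cell contributes $O(1)$ load to the trunks of this phase, and each such trunk meets $O(1)$ cells. So each of their buses has load $O(1/s)$. The same holds for the buses of heavy bridges.

**Switch Phase.** It remains to serve the local demands among the non-backbone nodes of each heavy cell $Q$. We use a generalized de Bruijn network with the two-phase routing of Valiant and Brebner [13].

Let $t=\lfloor\ell(Q)/100\rfloor$, and create $2t$ trunks. Number their $g=bt\le\lambda$ buses consecutively by $0,\dots,g-1$. The cell has at least $0.99\,\ell(Q)-25\ge4t$ nodes that are neither bridge endpoints nor the porter. Choose $4t$ of them as *relays*.

For each $0\le k<t$, the buses $bk,\dots,bk+b-1$ form two trunks. Divide the $b$ buses congruent to $k$ modulo $t$ into two halves of $s$ buses. Use one relay for each of the four combinations of a trunk and a half. Attach its first kit to the trunk, and put one radio of its second kit on each bus of the half. If $i\equiv k\pmod t$, then $bi\equiv bk\pmod g$. Hence
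$$\text{buses }i\text{ and }(bi+j)\bmod g\text{ share a relay, for all }0\le i<g,\ 0\le j<b.\tag{7}$$

The *home trunk* of a node is the trunk of its first kit. Each trunk is home to two relays. Attach the first kits of the other non-backbone nodes one at a time, always to a trunk whose home nodes have the least total $\omega$-value. By (6), each trunk ends with total value $O(1)$.

**Lemma 5.4:** The local demands of $Q$ can be routed in at most $2h+1$ hops each, with load $O(h/s)$ on every bus of the switch.

*Proof:* Starting at bus $i$, take $h$ steps of (7), using as $j$ the successive base-$b$ digits of an integer $0\le J<b^h$. This walk ends at bus $(b^hi+J)\bmod g$. Since $b^h\ge g$, each bus is the end of at least $\lfloor b^h/g\rfloor\ge b^h/(2g)$ of these walks.

We describe the fractional routing of a demand as a random choice. Choose a meeting bus uniformly. For each end of the demand, choose a uniform bus of its home trunk, and then a uniform walk from that bus to the meeting bus. Follow the first walk and then the reverse of the second, changing buses at relays. All nodes involved lie in $Q$, so this takes at most $2h+1$ hops.

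The walks starting at any one bus carry total flow at most $\eta=O(1/s)$. Given the starting bus, each $J$ has probability at most $2/b^h$. The map $(i,j)\mapsto(bi+j)\bmod g$ is $b$-to-one, so a step with a uniform digit preserves the uniform distribution on buses. Consequently each bus receives flow at most $2\eta$ at each position of the walks. Its load is at most $2\eta(h+1)$. ∎

*Proof of Theorem 5.1:* Every radio is on at most one bus, and every bus has diameter $O(1)$ and load $O(h/s)$. Each unit of demand of an edge $uv$ makes $O(h)$ hops, all within distance $O(1)$ of $u$. The buses meeting a disk of radius $r$ therefore carry only demands from $O(1)$ zones. By (5), their total load is $O(h\lambda/s)$.

Lemma 5.3 emulates $\xi$ in time $O(h/s)$, and hence $x$ in time $O(h)$. Now apply Lemma 2.4. All steps take polynomial time, since $b^h\le b\lambda\le\lambda^2$. ∎

*Proof of Theorem 5.2:* Gateway traffic is a single commodity, so we need only preserve the net supply of each node. Keep the first two phases and the home trunks. In a heavy cell, the local demands define node supplies that sum to zero. Their absolute values total $O(1)$ on each home trunk.

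Order the $2t$ trunks by always taking next a trunk whose net supply does not have the same strict sign as the current partial sum. Then all partial sums are $O(1)$. Replace the wiring (7) by attaching the second kit of one relay of each trunk to the next trunk. This relay transfers the corresponding partial sum.

Each trunk is left with balanced supplies of total size $O(1)$, which it serves by single hops. So each bus has load $O(1/s)$, and the switch has total load $O(t)=O(\ell(Q))$. The preceding proof now applies with $h$ replaced by one. ∎

## VI. LOWER BOUNDS

All instances in this section are instances of MCMF with unit demands and exactly $\tau$ radios per node. The *total throughput* $\Phi$ of a solution is its concurrency times the number of requests. We first show that the dependence on the ILIN in Theorem 4.1 is necessary.

**Theorem 6.1:** Let $q$ be a prime with $2\tau\le q\le\lambda$. There is an instance with $O(\lambda q^2)$ nodes in which every orientation of $G$ has ILIN at most $q$ and the price is at least $3q/(16\tau^2)$.

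*Proof:* Take $t=\lfloor\lambda/q\rfloor$ disjoint copies of the affine plane $\mathbb F_q^2$. For each of their $tq^2$ non-vertical lines, create a separate star with $q$ links, labeled by the points of the line. Two links are conflict-free exactly when they have the same label. Each label occurs $q$ times, so every ILIN is at most $q$. The endpoints of each link form a request, and the link is its only path.

With switching, $q$ unit slots serve all demands. In slot $i\in\mathbb F_q$, give each of the $tq\le\lambda$ points with first coordinate $i$ its own channel, and activate all links with that label. Each star then has one active link.

Now take a static schedule that serves exactly one unit on every link. A star uses at most $\tau$ channels, so one of them, its *main channel*, carries at least $q/\tau$ of its demand. There are $tq^2\ge\lambda q/2$ stars. Hence some $k=\lfloor q/(2\tau)\rfloor$ stars have the same main channel.

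On that channel, distinct labels are active at disjoint times. Suppose that a label occurs in $j\ge1$ of the $k$ stars, with amounts $a_1,\dots,a_j\le1$ served on the channel. It is active for time at least
$$\max_ia_i\ge\sum_ia_i-\binom j2.$$
Two stars share at most one label. Summing over labels, the schedule has length at least
$$\frac{kq}\tau-\binom k2\ge\frac{3kq}{4\tau}\ge\frac{3q^2}{16\tau^2}.\qquad∎$$

By Bertrand's postulate, the price with two radios and ILIN at most $\mu$ can thus be $\Omega(\min\{\mu,\lambda\})$.

The next theorem shows that Theorem 5.1 is tight and that a second radio is needed. Its proof weights the hop count of [12] by channel costs. It is akin to the entropy bounds for demand-aware networks in [3].

**Theorem 6.2:** Consider a unit-disk network of $n\ge3$ mutually adjacent nodes, with a request for every pair.

1. If $n=2\lambda$, the price is $\lambda$ for $\tau=1$, and at least $\frac15\log_\tau\lambda$ for $\tau\ge2$.
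2. For any $\lambda$, every static solution has $\Phi\le n\tau\log_2(2\tau)/\log_2(n-1)$.

*Proof:* Fix a static solution with $\Phi>0$. Let $n_l$ be the number of nodes with a radio on channel $l$, so that $\sum_ln_l\le n\tau$. Give each hop on a used channel $l$ the cost $y_l=\log_2(2\tau n_l)$.

The sum of $2^{-\text{cost}}$ over the hops available from any node is at most $1/2$. Over all nonempty walks from a node $u$, the sum is therefore at most one. So the least costs satisfy $\sum_{v\ne u}2^{-\mathrm{dist}(u,v)}\le1$. By convexity, their average is at least $\log_2(n-1)$. All links conflict, so each channel carries at most one unit of traffic. Thus
$$\Phi\log_2(n-1)\le\sum_{l:\,n_l>0}\log_2(2\tau n_l).\tag{8}$$
Each term on the right is at most $n_l\log_2(2\tau)$, which proves part 2.

Let $n=2\lambda$. With switching, using all perfect matchings for equal times gives $\Phi=\lambda$. For $\tau=1$, a static solution with $\Phi>0$ puts all nodes on one channel, so $\Phi\le1$. For $\tau\ge2$, concavity bounds the right side of (8) by
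$$\sum_{l=1}^\lambda\log_2(2\tau(n_l+1))\le\lambda\log_2(2\tau(2\tau+1))\le5\lambda\log_2\tau.$$
Part 1 follows, since $n-1\ge\lambda$. ∎

Finally, the dependence on $n$ in Theorem 4.1 cannot be dropped, even when $\mu=1$.

**Theorem 6.3:** Fix $\tau$. For infinitely many $n$ and every $\lambda$ with $\tau\le\lambda\le n/4$, there is an $n$-node instance in which all links conflict and the price is $\Omega(\min\{\lambda,\log n\})$.

*Proof:* By [7], for a suitable constant $d$ there are infinitely many $d$-regular graphs with second-largest eigenvalue at most $d/(4\tau)$ and girth $g=\Omega(\log n)$. Take one as $(V,A)$, with a request for each of its $m=dn/2$ links. By Vizing's theorem, $A$ splits into at most $m/\lambda+d+1\le2m/\lambda$ matchings of size at most $\lambda$. So switching achieves $\Phi\ge\lambda/2$.

In a static solution, call a channel *large* if more than $n/(4\tau)$ nodes hold it, and *small* otherwise. There are at most $4\tau^2$ large channels. By the eigenvalue bound, the node set $X$ of a small channel spans at most
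$$\frac{d|X|}2\left(\frac{|X|}n+\frac1{4\tau}\right)\le\frac{d|X|}{4\tau}$$
links. Summed over the small channels, this is at most $m/2$.

So for at least half of the requests, all flow either uses a large channel or takes at least $g-1$ hops. Each channel carries at most one unit, and therefore $\Phi/2\le4\tau^2+\lambda/(g-1)$. ∎

## VII. APPLICATIONS

Consider the plane geometric variant of the bidirectional mode. The link set is arbitrary, and each endpoint of a link has an interference disk of arbitrary radius, at least the length of the link. Wan et al. [16] constructed an orientation with ILIN at most 8 for this variant. Theorem 4.1 then gives the following.

**Corollary 7.1:** In this variant, if every node has at least two radios, a static solution of MMF or MCMF within a factor $O(\log^6(n\lambda))$ of $opt$ can be computed in randomized polynomial time.

Next consider the model of [12], with $n$ mutually adjacent nodes and uniform traffic. Its per-node throughput is $\Phi/n$. With $\lfloor n/2\rfloor$ channels, switching achieves $\Phi=\lfloor n/2\rfloor$. Theorem 5.1, applied with that many channels and two radios per node, gives static per-node throughput $\Omega(1/\log n)$. Part 2 of Theorem 6.2 gives the matching upper bound.

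**Corollary 7.2:** In this model, for every fixed $\tau\ge2$ and every $\lambda\ge\lfloor n/2\rfloor$, the optimal static per-node throughput is $\Theta(1/\log n)$. The upper bound holds for any number of channels.

## VIII. CONCLUSION

For bidirectional unit-rate links, two static radios per node recover the throughput of channel switching up to a factor $O(\log\lambda)$ in unit-disk networks, and up to a constant factor there for gateway traffic. In general networks they recover it up to the ILIN times a polylogarithmic factor. For MCMF, the logarithmic bound is tight, and the linear dependence on the ILIN is necessary as long as the ILIN is at most $\lambda$.

The bounds are asymptotic and their constants are large. We have not determined the right power of the logarithm in Theorem 4.1. For bounded ILIN and $\lambda=\Theta(n)$, the worst-case price for MCMF with two radios lies between $\Omega(\log n)$ and $O(\log^6n)$. Our lower bounds concern MCMF only, and it remains open whether MMF has constant price in unit-disk networks with two radios per node.
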